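# Separation Power of Truncated Clebsch–Gordan Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-equivariant networks for point clouds pass messages only within a cutoff radius and keep only representations of type at most $L$. We determine which connected clouds they separate, for every $L\ge 6$. No genericity is assumed, and there is no bound on the number of points or neighbors. Two non-congruent clouds are identified exactly when both consist of the same pieces threaded on one axis, each piece has rotational symmetry of order greater than $L$, and the pieces are turned by different angles. The threshold six is optimal. Linear convolutions and quadratic node updates already attain this separation power, and no equivariant nonlinearity improves it. For clouds with at most $K\ge7$ neighbors per point, the least type giving a complete model is exactly $K-1$. The proof rests on the fact that Clebsch–Gordan products truncated at type $L$ generate every equivariant polynomial between representations of type at most $L$.

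## 1 Introduction

A model cannot approximate a target that takes different values on two inputs which the model identifies. For this reason, the study of equivariant architectures usually starts from their separation power. Pacini et al. (2025) characterize it for finite groups, permutation representations and point-wise activations. They name Clebsch–Gordan networks (Kondor et al., 2018) among the main models beyond their methods.

Such networks are widely used for three-dimensional data, notably as interatomic potentials (Thomas et al., 2018; Batzner et al., 2022; Batatia et al., 2022). Two restrictions make them affordable. Messages travel only between nearby points, and every tensor product is truncated at a small type $L$. Existing completeness theorems let $L$ grow with the input, let all pairs of points interact, or assume generic inputs. What is lost when both restrictions are kept has remained unknown.

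We answer this question for all $L\ge6$. We first translate the features computed by networks into a system of partial symmetries between nodes (Section 5.1). A geometric argument then shows that these extend to congruences of whole clouds, with one explicit family of exceptions (Section 5.2). From this we derive the roles of activations, depth and representation type (Sections 5.3–5.5), and consequences for practical models (Section 6). Complete proofs are in the appendices.

**Contributions.** **(i)** We prove that truncated Clebsch–Gordan products generate all equivariant polynomials, with no increase in type (Theorem 1). **(ii)** We describe all pairs of connected clouds identified by local networks of type $L\ge6$ (Theorem 2). **(iii)** We show that arbitrary equivariant message and update functions give the same relation (Theorem 3). **(iv)** We show that six cannot be lowered (Theorem 4). **(v)** We find the exact type needed for completeness in terms of the number of neighbors (Corollary 2).

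## 2 Related Work

Bogatskiy et al. (2020) and Dym & Maron (2021) prove universality of tensor product networks with unbounded types. Hordan et al. (2026) give the first explicit bounds. For a version of MACE they show that type about $9n^2$ is complete on $n$ points. They also show that type about $9K^2$ is complete for local models with $K$ points per neighborhood, under a regularity assumption that forbids repeated congruent quadruples. Their MACE networks need only one round of message passing, whereas ours are deep.

Dym et al. (2026) obtain completeness with vector features, using nonlinear messages between all pairs of points. Their proof uses centered coordinates and Leech's (1957) classification of balanced configurations. Sverdlov & Dym (2025) treat sparse graphs with generic positions. Networks using only distances are incomplete (Pozdnyakov & Ceriotti, 2022).

Joshi et al. (2023) and Cen et al. (2024) observe that features of low type degenerate on polygons and regular polyhedra. Hordan et al. (2026) use two coaxial polygons to prove a lower bound on the type, which weakens as depth grows. Our examples build on these constructions. Our main result is the converse: from type six on, coaxial symmetry is the only obstruction.

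The proofs also use three classical ideas. Theorem 1 is based on non-crossing bracket monomials and Kempe's lemma (Kempe, 1894; Rumer et al., 1932; Kung & Rota, 1984). Lemma 10 adapts the planarity of minimum-distance graphs (Erdős, 1946). Extending a congruence from neighbor to neighbor follows the local theory of regular point systems (Delone et al., 1976).

## 3 The Relevance of Truncation

### 3.1 Separation-constrained Universality

For a family $\mathcal F$ of functions, write
$$\rho(\mathcal F)=\{(X,Y): \eta(X)=\eta(Y)\text{ for all }\eta\in\mathcal F\}.$$
Pairs in $\rho(\mathcal F)$ are *identified*, and all other pairs are *separated*.

Suppose the members of $\mathcal F$ are continuous on a compact domain. Feed finitely many of them into a multilayer perceptron with a continuous non-polynomial activation. By Stone–Weierstrass and Leshno et al. (1993), these models approximate exactly the continuous functions that are constant on the classes of $\rho(\mathcal F)$; see also Pacini et al. (2026). Computing $\rho$ therefore settles the approximation problem as well.

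### 3.2 The Effect of Truncation on Separability

Consider an atom on the axis of a symmetric ring of $m$ neighbors. The sum of their messages is fixed by a rotation of order $m$. If $m>L$, the sum is then fixed by every rotation about the axis, and the phase of the ring is lost.

One might expect many more failures, since a large shell of neighbors can have vanishing low moments without any symmetry. We show that on cutoff graphs, and for $L\ge6$, depth repairs all such failures.

## 4 Preliminaries

### 4.1 Groups and Equivariance

Let $G$ be $SO(3)$ or $O(3)$. The irreducible real representations of $SO(3)$ are the spaces $(V_\ell,\pi_\ell)$ of spherical harmonics, of dimension $2\ell+1$. A finite-dimensional representation has *type at most $L$* if, under $SO(3)$, it is a sum of copies of $V_0,\dots,V_L$. For $O(3)$ both parities are allowed. Throughout, $L\ge1$.

A *cloud* $X$ is a finite nonempty set of nodes $v$ with distinct positions $x_v\in\mathbb R^3$ and labels from a fixed finite set. We scale the cutoff radius to one. Distinct nodes are *adjacent*, written $u\sim v$, if $|x_u-x_v|<1$, and connectedness refers to this graph. We write $y_{vu}$ for the unit vector from $x_v$ to $x_u$. Two clouds are *congruent* if a translation and an element of $G$ carry one onto the other, preserving labels.

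### 4.2 Equivariant Neural Networks

A *field* assigns a vector in a representation to each node. A *kernel* is an equivariant map $K:S^2\to\operatorname{Hom}(U,W)$ whose entries are polynomials of degree at most $L$, where $U$ and $W$ have type at most $L$. Equivalently, it is a truncated Clebsch–Gordan product with spherical harmonics of degree at most $L$.

**Definition 1 (Neural Space).** A *layer* sends a field $f$ to
$$v\longmapsto q\Big(f(v),\ \sum_{u\sim v}\sum_i\kappa_i(|x_u-x_v|)\,K_i(y_{vu})f(u)\Big).$$
Here the $K_i$ are finitely many kernels, and the $\kappa_i$ are continuous functions on $[0,1]$ vanishing at $1$. The map $q$ is an equivariant polynomial of degree at most two between representations of type at most $L$. A *network* is a composition of layers applied to the one-hot labels. The space $\mathcal N_L$ consists of the functions $X\mapsto\sum_{v\in X}f(v)$, where $f$ is an invariant scalar field computed by a network of any depth and width.

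The convolution is that of Thomas et al. (2018). It is followed by node-wise tensor products, as in MACE, with unrestricted mixing of channels.

**Definition 2 (General Messages).** The space $\mathcal M_L\supseteq\mathcal N_L$ is defined in the same way from the layers
$$v\longmapsto\phi\Big(f(v),\ \sum_{u\sim v}\psi(f(v),f(u),x_u-x_v)\Big),$$
where $\phi$ and $\psi$ are arbitrary equivariant maps with values of type at most $L$.

This allows gates, attention, activations on the sphere and filters of any degree. From now on, $\rho$ is restricted to connected clouds. A family is *complete* on a set of clouds if it separates all non-congruent pairs in that set.

## 5 Main Results

### 5.1 The Twin Cloud Trick

We begin with the computation at a single node. A truncated product discards components that could later have returned to low type. These components turn out never to be needed.

**Theorem 1.** *Let $U,W$ be representations of $SO(3)$ of type at most $L$. Every equivariant polynomial map $U\to W$ is a composition of equivariant maps of degree at most two between representations of type at most $L$.*

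*Proof outline.* Equivariant multilinear maps are spanned by contractions along outerplanar multigraphs of degree at most $2L$. Such a graph has a vertex that sends at least half of its edges to one neighbor. Contracting these two vertices first does not increase the maximal degree. ∎

As in the twin network trick of Pacini et al. (2025), we now run each network on several inputs at once. Let $Z$ be a disjoint union of finitely many clouds, with no edges between different clouds. Let $\mathcal A$ be the set of fields on $Z$ computed by $SO(3)$-equivariant networks of Definition 1.

**Definition 3.** A rotation $g$ is an *arrow* from node $u$ to node $v$, written $g:u\to v$, if $f(v)=gf(u)$ for all $f\in\mathcal A$.

Arrows can be composed and inverted, and they preserve labels. They also determine $\mathcal A$.

**Proposition 1.** *A field $f$ on $Z$ of type at most $L$ belongs to $\mathcal A$ if and only if $f(v)=gf(u)$ for every arrow $g:u\to v$.*

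It remains to decide when an arrow comes from a congruence.

### 5.2 The Characterization Theorem

**Definition 4 (Stacks and Twists).** A connected cloud $X$ is an *$L$-stack* with axis $A$ if $A$ is a line and each connected component of $X\setminus A$ is preserved, with its labels, by a rotation about $A$ of order greater than $L$. An *$L$-twist* of this stack is obtained by rotating each component about $A$ through its own angle, in such a way that distinct components end up at distance at least one.

**Example 1.** Take the points $(0,0,\pm0.4)$ and two horizontal regular $m$-gons of radius $0.1$ centered at $(0,0,\pm1.2)$, all with the same label. This is an $L$-stack for $L<m$, and its maximal degree is $m+1$. Turning one polygon gives an $L$-twist. A distance between vertices of different polygons then runs through an interval, so some twists are not congruent to the original cloud.

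**Theorem 2.** *Let $L\ge6$, let $G$ be $SO(3)$ or $O(3)$, and let $X,Y$ be connected clouds. Then $(X,Y)\in\rho(\mathcal N_L)$ if and only if*

1. *$Y$ is congruent to $X$, or*
2. *$X$ is an $L$-stack and $Y$ is congruent to an $L$-twist of $X$.*

The exception concerns the whole cloud. A single off-axis component without the required symmetry makes the angles of all the others detectable.

*Proof outline.* By diffusion, each node computes its position relative to the centroid and the sum of any field over its cloud. If these sums have finite stabilizer, Fourier inversion on that stabilizer recovers the cloud.

Otherwise, consider the shortest edges along which arrows fail to extend. Nodes related by arrows lie on a sphere about the centroid, and the shortest edges between two such spheres form a planar graph. Some node therefore meets at most five of them. It can read these neighbors separately and send each its own message, which forces the arrows to extend after all.

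If the sums have axial symmetry, this produces a stack. If they are isotropic, it produces a spherical $6$-design with too few points. ∎

### 5.3 The Role of Activations

Twists are invisible to every network in $\mathcal M_L$. Quadratic updates and linear messages therefore already have maximal separation power.

**Theorem 3.** *If $L\ge6$ and $\mathcal N_L\subseteq\mathcal F\subseteq\mathcal M_L$, then $\rho(\mathcal F)=\rho(\mathcal N_L)$.*

### 5.4 The Role of Depth

For fixed $L$, the depth at which separation stabilizes is linear in the number of points.

**Proposition 2.** *Two clouds of $n$ points that are separated by $\mathcal N_L$ are separated at depth $2n(L+1)^2$. Some non-congruent connected pairs cannot be separated below depth $n/4-O(1)$.*

### 5.5 The Role of Representation Type

**Theorem 4.** *For $1\le L\le5$, the space $\mathcal M_L$ identifies two non-congruent connected clouds, neither of which is an $L$-stack. For $L\ge6$, we have $\rho(\mathcal N_{L+1})\subsetneq\rho(\mathcal N_L)$.*

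*Proof outline.* Attach twelve arms to a center, with icosahedral symmetry, and end each arm in a pentagon. The icosahedral group has no invariant of type $1,\dots,5$, so the angles of the pentagons are invisible. The strict inclusions come from Example 1. ∎

Below six, failures still require coincidences among distances.

**Proposition 3.** *Let $L\ge1$, and let $X$ be a connected cloud in which no node has more than $L$ neighbors at any one distance. Then $\mathcal N_L$ separates $X$ from every non-congruent connected cloud.*

## 6 Implications on Practical Models

### 6.1 Models of Type Six

**Corollary 1.** *The space $\mathcal N_6$ separates a connected cloud $X$ from every non-congruent connected cloud in either of these cases:*

1. *$X$ does not contain the vertex set of a regular polygon with seven or more sides;*
2. *$X\setminus A$ has at most one component for every line $A$.*

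The first case includes the strongly regular clouds of Hordan et al. (2026). The second includes every cloud whose points are pairwise adjacent. For deep networks, their sufficient types of about $9K^2$ and $9n^2$ thus both drop to $6$.

### 6.2 Local Interatomic Potentials

**Corollary 2.** *Let $K\ge7$. On connected clouds of maximal degree at most $K$, the space $\mathcal N_L$ is complete if and only if $L\ge K-1$. The same holds for $\mathcal M_L$.*

The lower bound holds at every depth, width and correlation order.

## 7 Limitations

Theorem 2 concerns finite clouds and cutoff graphs in three dimensions. It does not cover periodic structures or nearest-neighbor graphs. For $L\le5$ we give counterexamples and a sufficient condition, but no full classification. The positive results use all couplings and both parities, and need not hold for implementations that omit some of them. The separating network may depend on the pair, and we do not bound its weights or its margin.

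## 8 Conclusions

From type six on, locality and truncation lose one kind of information about a connected cloud: the relative angles of highly symmetric pieces on a common axis. Raising the type shrinks this family, and changing the nonlinearities does not. With a perceptron as readout, these networks approximate, on compact sets of connected clouds, exactly the continuous invariant functions that are unchanged by $L$-twists.

## Appendix A. Preliminaries

For a line $A$ through the origin, let $SO_A$ be the group of rotations about it. For a finite set $F\subset SO(3)$, put
$$\widehat F=\Big(\sum_{g\in F}\pi_\ell(g)\Big)_{0\le\ell\le L}.$$
We use the following classical facts.

**(F1) Subgroups.** A closed subgroup of $SO(3)$ is finite, or $SO_A$, or $SO_A$ together with the half-turns reversing $A$, or all of $SO(3)$. A finite subgroup is cyclic, dihedral, tetrahedral, octahedral or icosahedral. It has an orbit of at most $12$ points on $S^2$ and at most one axis of order greater than five. It fixes a nonzero vector only if it is cyclic.

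The octahedral group has no nonzero invariants in $V_1,V_2,V_3$, and the icosahedral group has none in $V_1,\dots,V_5$. Every complex irreducible representation of the three polyhedral groups occurs in $(V_0\oplus\dots\oplus V_3)\otimes\mathbb C$.

**(F2) Weights.** The space $V_\ell\otimes\mathbb C$ has a basis $e_{-\ell},\dots,e_\ell$ in which rotation by $\alpha$ about $A$ multiplies $e_j$ by $e^{ij\alpha}$. A half-turn reversing $A$ sends $e_j$ to a multiple of $e_{-j}$. In particular, a vector of type at most $L$ that is fixed by a rotation about $A$ of order greater than $L$ is fixed by $SO_A$.

**(F3) Moments.** Two $k$-element subsets of $\mathbb R^3$ with equal moments up to degree $k$ coincide. A nonempty finite subset of the complex unit circle whose power sums of orders $1,\dots,L$ vanish has more than $L$ elements. Both statements follow from Newton's identities, the first after projection to a generic line.

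**(F4) Kissing number.** At most $12$ unit vectors have pairwise angles at least $60^\circ$ (Schütte & van der Waerden, 1953).

**(F5) Designs.** A finitely supported probability measure on $S^2$ that annihilates the harmonics of degrees $1,\dots,6$ has at least $16$ atoms (Delsarte et al., 1977). A nonempty finite $F\subset SO(3)$ with $\sum_{g\in F}\pi_\ell(g)=0$ for $1\le\ell\le6$ has at least $84$ elements.

Indeed, the functions of type at most three on $S^2$ and on $SO(3)$ form spaces of dimensions $16$ and $1+9+25+49=84$. Their squares are averaged exactly, so no nonzero one vanishes on the support.

**(F6) Brackets.** Let $E=\mathbb C^2$, with its $SU(2)$-invariant alternating form, so that $V_\ell\otimes\mathbb C\cong\operatorname{Sym}^{2\ell}E$. A loopless multigraph on $\{0,\dots,m\}$ with degrees $a_0,\dots,a_m$ defines an equivariant multilinear map
$$\operatorname{Sym}^{a_1}E\times\dots\times\operatorname{Sym}^{a_m}E\to\operatorname{Sym}^{a_0}E.$$
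One contracts a pair of indices for each edge avoiding $0$ and symmetrizes the remaining indices. These maps span all equivariant multilinear maps, even if we use only graphs whose edges do not cross when the vertices are placed in order on a circle (Rumer et al., 1932; Kung & Rota, 1984).

## Appendix B. Main Results

### B.1 The Twin Cloud Trick

*Proof of Theorem 1.* The compositions in the statement form a vector space, because they can be padded with identities and run in parallel. This space contains the equivariant affine maps. We may complexify: a complex representation has the same types when viewed over $\mathbb R$, and taking real parts is equivariant.

By polarization, decomposition into irreducibles and (F6), it suffices to compute the multilinear map of an outerplanar multigraph with even degrees at most $2L$.

Every outerplanar graph has a vertex $v$ with at most two distinct neighbors. If $v$ is isolated, merge it with any other vertex. Otherwise, some neighbor $u$ receives at least half of the edges at $v$. Merge $u$ and $v$ and delete the resulting loops. The merged vertex has degree at most
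$$\deg u+\deg v-2\cdot\tfrac12\deg v\le2L,$$
and the graph remains outerplanar. Continue until two vertices remain, and join their merging histories by an edge.

The result is a tree with leaves $0,\dots,m$ and internal vertices of degree three. Each tree edge splits the leaves into two sets that are joined by at most $2L$ edges of the original graph.

Root the tree at leaf $0$. For the set $I$ of leaves below another tree vertex, let $c(I)$ be the number of graph edges leaving $I$. This number is even and at most $2L$. Contracting the inputs in $I$ along all edges inside $I$ gives an element of $E^{\otimes c(I)}$, which is a representation of $SO(3)$ of type at most $L$. At an internal vertex, this element is an equivariant bilinear function of the elements at its two children. Evaluating the tree from the leaves and symmetrizing at the end computes the map. ∎

*Proof of Proposition 1.* Necessity holds by definition. For each representation $W$, the $W$-valued fields in $\mathcal A$ form a finite-dimensional vector space. Concatenate bases of these spaces for $W=V_0,\dots,V_L$ into one field $h\in\mathcal A$. Then $g:u\to v$ holds exactly when $h(v)=gh(u)$.

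If $f$ respects arrows, the rule $gh(u)\mapsto gf(u)$ defines a continuous equivariant map on the finite union of orbits $SO(3)\,h(Z)$. Approximate it uniformly by polynomials and average over $SO(3)$. This gives equivariant polynomials $p_k$ with $p_k\circ h\to f$. Theorem 1 gives $p_k\circ h\in\mathcal A$. Finite-dimensional spaces are closed, so $f\in\mathcal A$. ∎

Nodes joined by arrows form a *class*. By Proposition 1, indicators of classes belong to $\mathcal A$.

**Lemma 1.** *Let $(X,Y)\in\rho(\mathcal N_L)$. Then $|X|=|Y|$, and there is an arrow from a node of $X$ to a node of $Y$, possibly after replacing $Y$ by $-Y$ when $G=O(3)$.*

*Proof.* The constant field gives $|X|=|Y|$. On $Z=X\sqcup(-X)\sqcup Y\sqcup(-Y)$, take an $SO(3)$-network computing the indicator of a class that meets $X$. Let $\eta$ be its sum over a cloud. For $G=SO(3)$ we have $\eta(Y)=\eta(X)>0$, as required.

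For $G=O(3)$, run two copies of the network, one with kernels $K(y)$ and one with kernels $K(-y)$. Let $-I$ act by exchanging the copies. Adding their outputs gives an $O(3)$-network computing $X\mapsto\eta(X)+\eta(-X)$. Hence $\eta(Y)+\eta(-Y)>0$. ∎

Whether a rotation is an arrow between two nodes does not depend on the other clouds in $Z$. In the rest of B.1 and in B.2–B.3, we take $Z=X\sqcup Y$, where $X,Y$ are connected and as in the conclusion of Lemma 1. We move both centroids to the origin and rotate $Y$ so that the arrow of Lemma 1 is the identity.

**Lemma 2.** *The position field $x$ belongs to $\mathcal A$. For $f\in\mathcal A$, we have $\sum_Xf=\sum_Yf$, and every arrow fixes this sum.*

*Proof.* Radial functions can take arbitrary values at the finitely many edge lengths. Therefore the graph Laplacian $(\Delta f)(v)=\sum_{u\sim v}(f(v)-f(u))$ preserves $\mathcal A$. Also $\Delta x\in\mathcal A$, since it is a convolution of the constant field.

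Choose a polynomial $p$ with $p(\lambda)=1/\lambda$ at each nonzero eigenvalue of $\Delta$. By connectedness, $I-p(\Delta)\Delta$ replaces a field by its mean on each cloud. Thus $x=p(\Delta)\Delta x\in\mathcal A$, and the field of means of $f$ lies in $\mathcal A$. Applying the identity arrow to this field shows that the two means agree. The field is then constant on $Z$, so every arrow fixes its value. ∎

In particular, an arrow $g:u\to v$ satisfies $x_v=gx_u$. Its target is determined by $g$, $u$ and the cloud containing the target.

Let $H$ be the stabilizer in $SO(3)$ of all the sums in Lemma 2. It contains every arrow. Let $H_v$ be the closed group of arrows $v\to v$, and call $v$ *framed* if $H_v$ is finite. This depends only on the class of $v$.

For a framed node $u_0\in X$, let $F_X$ and $F_Y$ be the finite sets of arrows from $u_0$ into $X$ and into $Y$. For $a\in V_\ell$ with $\ell\le L$, the field $u\mapsto\sum_{g:u_0\to u}ga$ respects arrows. Proposition 1 and Lemma 2 give
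$$\widehat{hF_X}=\widehat{F_X}=\widehat{F_Y}\qquad\text{for all }h\in H.\tag{1}$$

### B.2 Extending Arrows

For nodes $u,w$ in one cloud, say that $u$ *determines* $w$ if every arrow $g:u\to u'$ is also an arrow $g:w\to w'$, for some $w'$ in the cloud of $u'$. This relation is reflexive and transitive. Composing arrows shows that it is also transported: if $g:u\to u'$ and $g:w\to w'$, with $u',w'$ in one cloud, then $u$ determines $w$ exactly when $u'$ determines $w'$.

Let $R$ be a set of ordered pairs of adjacent nodes, all at the same distance. Write $R(u)=\{w:(u,w)\in R\}$, and write $R^\top$ for the reversed relation. Call $R$ *admissible* if
$$u\longmapsto\sum_{w\in R(u)}K(y_{uw})f(w)\tag{2}$$
belongs to $\mathcal A$ for every $f\in\mathcal A$ and every kernel $K$.

For classes $C,C'$ and $0<r<1$, the *shell* $S(C,C',r)$ consists of all adjacent pairs in $C\times C'$ at distance $r$. Shells are admissible, since class indicators and radial functions select them.

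**Lemma 3 (Reading).** *If $R$ is admissible and $|R(u)|\le L$, then $u$ determines every node of $R(u)$, and every arrow $u\to u'$ carries $R(u)$ onto $R(u')$.*

*Proof.* Let $g:u\to u'$. Apply (2) to the constant field, with spherical harmonics as kernels. The sets $\{gy_{uw}:w\in R(u)\}$ and $\{y_{u'w'}:w'\in R(u')\}$ then have equal moments up to degree $L$. By (F3) they coincide. This gives a bijection $w\mapsto w'$ with $x_{w'}=gx_w$.

Let $f\in\mathcal A$ have values in $V_\ell$. Apply (2) with the kernel $\operatorname{ev}_y^*$ of Lemma 8 in Appendix D. We get
$$\sum_{w\in R(u)}\operatorname{ev}_{y_{u'w'}}^*\big(f(w')-gf(w)\big)=0.$$
By Lemma 8, each difference vanishes. Hence $g:w\to w'$. ∎

Assume $L\ge6$ for the rest of B.2 and B.3. For a line $A$ through the origin, let $F(u,A)$ be the set of rotations in $SO_A$ that are arrows from $u$ into its own cloud.

**Lemma 4 (Replying).** *Suppose $R$ and $R^\top$ are admissible, $u_0$ is framed, $|R(u_0)|\le L$, and $w_0\in R(u_0)$.*

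1. *If $w_0$ is framed, then $w_0$ determines $u_0$.*
2. *If $H_{w_0}=SO_A$, then $|F(u_0,A)|>L$.*

*Proof.* For a node $w$, let $F_w$ be the set of arrows $g$ from $u_0$ into the cloud of $w$ such that $gx_{w_0}=x_w$. By Lemma 3, each of these is an arrow $w_0\to w$. The set $F_{w_0}$ contains the identity.

Fix $\ell\le L$ and $a\in V_\ell$. Lemma 8 gives $t\in T_\ell$ with value $a$ at $y_{u_0w_0}$ and value zero at the other directions of $R(u_0)$. By Proposition 1, the field $f(u)=\sum_{g:u_0\to u}g\cdot t$ belongs to $\mathcal A$. Since $R^\top$ is admissible, so does
$$w\longmapsto\sum_{u\in R^\top(w)}f(u)(y_{uw})=\sum_{u\in R^\top(w)}\ \sum_{g:u_0\to u}g\,t(g^{-1}y_{uw})=\sum_{g\in F_w}ga.$$
The last equality holds because each arrow $u_0\to u$ carries $R(u_0)$ onto $R(u)$. Consequently
$$\widehat{h^{-1}F_w}=\widehat{F_{w_0}}\qquad\text{for every arrow }h:w_0\to w.$$
Both sets in this equation are contained in $H_{w_0}$.

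If $H_{w_0}$ is finite, Lemma 9 gives $h^{-1}F_w=F_{w_0}$. Thus $h\in F_w$, which proves the first claim.

If $H_{w_0}=SO_A$, take $w=w_0$ and let $h$ range over $SO_A$. By (F2), the power sums of orders $1,\dots,L$ of $F_{w_0}$ vanish, where we identify $SO_A$ with the unit circle. Since $F_{w_0}\subseteq F(u_0,A)$, the second claim follows from (F3). ∎

In the next three lemmas, assume that $H$ is infinite. A node $c$ at the origin is then unframed. Indeed, it is alone in its class within its cloud, so each $f(c)$ is one of the sums fixed by $H$. An unframed node $w$ away from the origin has $H_w=SO_A$ with $A=\mathbb Rx_w$.

A *body* is a connected component of the graph induced on the framed nodes.

**Lemma 5 (Bodies are rigid).** *An arrow $g:u\to u'$ between framed nodes is an arrow at every node of the body of $u$, and it carries that body onto the body of $u'$.*

*Proof.* It suffices to show that adjacent framed nodes determine each other. The arrow then extends along paths and maps the body of $u$ into that of $u'$. Its inverse gives surjectivity.

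Color the framed nodes by the equivalence relation of mutual determination. Suppose two adjacent ones have different colors. Let $r<1$ be the least distance between differently colored nodes in a common cloud. Let $C,C'$ be the classes of a pair attaining it, and let $R$ consist of the differently colored pairs in $S(C,C',r)$.

The sum (2) over the equally colored pairs of this shell respects arrows, because determination is transported. It therefore lies in $\mathcal A$ by Proposition 1. Subtracting it from the sum over the shell shows that $R$ is admissible. The same holds for $R^\top$.

By Lemma 10, some node meets between one and five edges of $R$. After exchanging $C$ and $C'$ if necessary, it is a node $u_0\in C$. Choose $w_0\in R(u_0)$. Lemma 3 shows that $u_0$ determines $w_0$, and Lemma 4 shows that $w_0$ determines $u_0$. They have the same color, a contradiction. ∎

The arrows between nodes of a body $B$ thus form a finite group $\Gamma_B$ of label-preserving symmetries of $B$. Call $B$ a *rotor* if $\Gamma_B$ contains a rotation of order greater than $L$. By (F1), a rotor has a unique such axis.

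**Lemma 6 (Rings).** *Let $u$ lie in a body $B$, with $0<\operatorname{dist}(x_u,A)<1$ and $|F(u,A)|>L$. Then $F(u,A)$ is a cyclic subgroup of $\Gamma_B$. In particular, $B$ is a rotor with axis $A$.*

*Proof.* Put $F=F(u,A)$. Two cyclically consecutive elements $g,g'\in F$ differ by an angle at most $2\pi/7<\pi/3$. The nodes at $gx_u$ and $g'x_u$ are therefore adjacent and lie in one body. By Lemma 5, $\gamma=g^{-1}g'$ belongs to $\Gamma_B$, and $F\gamma\subseteq F$.

So $F$ is a union of cosets of $\langle\gamma\rangle$. Every coset meets the half-open arc from $g$ to $g'$, and this arc contains only one element of $F$. Hence $F$ is a single coset. It contains the identity, so $F=\langle\gamma\rangle$. ∎

We now recolor all nodes away from the origin:

- an unframed node $w$ receives the line $\mathbb Rx_w$;
- a node in a rotor receives the axis of that rotor;
- any other node receives its body.

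Arrows carry colors that are lines to the corresponding rotated lines.

**Lemma 7 (Axes agree).** *Adjacent nodes of $X$ away from the origin have the same color.*

*Proof.* Suppose not. Let $r<1$ be the least distance between differently colored nodes of $X$, attained between classes $C,C'$. Let $S=S(C,C',r)$, and let $R$ be the set of its differently colored pairs in $X$. Adjacent framed nodes share a body, so we may assume that $C'$ is unframed.

Take $w\in C'$ with $R^\top(w)\ne\emptyset$, and let $A=\mathbb Rx_w$. The set $S^\top(w)$ lies on a sphere about the origin and on a sphere about $x_w$. So it is either a single node on $A$ or a subset of a circle of positive radius about $A$. In the first case, $w$ determines that node by Lemma 3. The node is then unframed and has color $A$, contrary to $R^\top(w)\ne\emptyset$.

So $S^\top(w)$ lies on a circle. Since $S^\top$ is admissible, the harmonic moments of its directions from $w$ are fixed by $SO_A$. Its azimuths therefore have vanishing power sums of orders $1,\dots,L$. Its nodes of color $A$ belong to rotors with axis $A$. They form a union of regular polygons with more than $L$ vertices, so their power sums vanish too. Subtracting and applying (F3) gives $|R^\top(w)|>L$.

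If $C$ were unframed, the same bound would hold on that side, contradicting Lemma 10. Hence $C$ is framed and $C\ne C'$. Lemma 10 now gives $u_0\in C$ with $1\le|R(u_0)|\le3$. At most two nodes of $C'\cap X$ have the color of $u_0$, since a line meets a sphere at most twice. Thus $|S(u_0)|\le5$.

Choose $w_0\in R(u_0)$ and put $A=\mathbb Rx_{w_0}$. We have shown that $0<\operatorname{dist}(x_{u_0},A)\le r<1$. Lemma 4, applied to $S$, gives $|F(u_0,A)|>L$. By Lemma 6, $u_0$ has color $A$, which is the color of $w_0$. This is a contradiction. ∎

### B.3 The Characterization Theorem

*Proof of Theorem 2.* Sufficiency is proved in B.4. For necessity, we distinguish the possibilities for $H$ given by (F1).

**Case 1: $H$ is finite.** Every node is framed. For each $u_0\in X$, equation (1) and Lemma 9 give $F_X=F_Y$. So the identity is an arrow from $u_0$ into $Y$, and $Y$ has a node with the same position and label. Since $|X|=|Y|$, the clouds coincide.

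**Case 2: the identity component of $H$ is $SO_A$.** A node off $A$ is framed, because its position has finite stabilizer in $H$.

Let $u_0\in X$ be framed. In (1), take the diagonal entry at $e_j\in V_j\otimes\mathbb C$, for $1\le j\le L$. Half-turns reversing $A$ contribute zero. Invariance under $SO_A$ shows that the $j$-th power sum of $F_X\cap SO_A=F(u_0,A)$ vanishes. Hence $|F(u_0,A)|>L$ by (F3).

Next apply (1) to $V_0$ and to a vector along $A$. These give the sum and the difference of $|F_X\cap SO_A|$ and $|F_X\setminus SO_A|$, and likewise for $F_Y$. Therefore
$$|F_Y\cap SO_A|=|F(u_0,A)|>L.\tag{3}$$

If $u_0$ were on $A$, then $F(u_0,A)=H_{u_0}\cap SO_A$ would be cyclic of order greater than $L$. By (F2), $u_0$ would be unframed. So the framed nodes of $X$ are exactly those off $A$, and by symmetry the same holds in $Y$. The bodies are the off-axis components.

An unframed class occupies at most the two positions $\pm z$, for some $z\in A$. By Lemma 2, its number of nodes and its sum of positions agree in $X$ and $Y$. Hence the two clouds coincide on $A$.

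By (3) and Lemma 5, for each body $B$ of $X$ there is an arrow $g_B\in SO_A$ carrying it onto a body of $Y$. If $X$ has at most one body, counting nodes shows that $X$ and $Y$ are congruent.

Otherwise, connectedness forces each body $B$ to contain a node $u$ adjacent to a node on $A$. By (3) and Lemma 6, $B$ is a rotor with axis $A$, and $F(u,A)\subseteq\Gamma_B$. Thus $X$ is an $L$-stack. If $g_BB=g_{B'}B'$, then $g_{B'}^{-1}g_B\in F(u,A)$ carries $B$ onto $B'$, so $B=B'$. The sets $g_BB$ are therefore distinct components of $Y\setminus A$. By counting nodes they exhaust it, and $Y$ is an $L$-twist of $X$.

**Case 3: $H=SO(3)$.** All the sums in Lemma 2 with values in $V_1,\dots,V_L$ vanish. If $|X|=1$, the clouds coincide. We show that $|X|\ge2$ is impossible. For any framed $u_0\in X$, equation (1) and (F5) give
$$|F_X|\ge84,\qquad |F_X\,p|\ge16\quad\text{for all }p\in S^2.\tag{4}$$
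In particular, $F_X$ is not a group, by (F1).

*Suppose $X$ has no node at the origin.* By Lemma 7 and connectedness, all its nodes have one color. If this color is a body $B$, then $F_X=\Gamma_B$ is a group, a contradiction.

If the color is a line, define a field on $Z$ as follows. At a node colored by a line, take the traceless part of the orthogonal projection onto that line. At all other nodes, take zero. This $V_2$-valued field respects arrows and has nonzero sum over $X$, again a contradiction.

*Suppose $X$ has a node at the origin.* Let $u_0$ be a neighbor of it, with class $C$. The set $C\cap X$ lies on a sphere of radius less than one. So two of its nodes at angle at most $60^\circ$ are adjacent.

If $C$ is unframed, two such nodes would have different colors, which Lemma 7 excludes. Hence $|C\cap X|\le12$ by (F4). But the harmonics of degrees $1,\dots,6$ sum to zero on $C\cap X$, contradicting (F5).

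If $C$ is framed, let $B$ be the body of $u_0$ and let $\Gamma=\Gamma_B$. Let $k$ be the number of bodies of $X$ meeting $C$. By Lemma 5, $F_X=g_1\Gamma\sqcup\dots\sqcup g_k\Gamma$. The sets $g_i\Gamma x_{u_0}$ lie in different bodies, so points from different sets are more than $60^\circ$ apart. Thus $k\le12$.

If $\Gamma$ is not cyclic, each of these sets has centroid zero and so contains two points at an obtuse angle. Then $2k\le12$. Each possibility for $\Gamma$ now contradicts (4).

- If $\Gamma$ is cyclic, a fixed unit vector $p$ has $|F_Xp|\le k\le12$.
- If $\Gamma$ is dihedral, a unit vector $p$ on a principal axis has $|F_Xp|\le2k\le12$.
- If $\Gamma$ is tetrahedral, then $|F_X|=12k\le72$.
- If $\Gamma$ is octahedral or icosahedral, its orbits average cubic polynomials exactly, by (F1). Let $t$ be the cosine of the angle to any given direction. The mean of $(\frac12-t)(t+\frac23)^2$ over the sphere is $-\frac1{18}$, so some point of $\Gamma x_{u_0}$ has $t>\frac12$. Every direction is therefore within $60^\circ$ of this orbit. Hence $k=1$, and $F_X$ is a group. ∎

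### B.4 The Role of Activations

*Proof of sufficiency in Theorem 2, and of Theorem 3.* We show that $\mathcal M_L$ identifies $L$-twists, for every $L\ge1$. Both claims follow, since $\rho(\mathcal M_L)\subseteq\rho(\mathcal F)\subseteq\rho(\mathcal N_L)$.

Place the origin on the axis $A$. Suppose the component $B$ has a symmetry $\gamma_B$ of order greater than $L$ and is turned by $g_B$. We claim that after each layer:

1. features at nodes on $A$ agree in $X$ and $Y$ and are fixed by $SO_A$;
2. for $u\in B$, we have $f_Y(g_Bu)=g_Bf_X(u)$ and $f_X(\gamma_Bu)=\gamma_Bf_X(u)$.

Both hold for the labels. A node of $B$ has neighbors only in $B$ and on $A$, so equivariance preserves the second property.

The sum of the messages from $B$ to a node on $A$ is fixed by $\gamma_B$. By (F2), it is fixed by $SO_A$, and so it is unchanged by $g_B$. Messages between nodes on $A$ agree in the two clouds and are also fixed by $SO_A$. This preserves the first property. The final scalar sums therefore agree. ∎

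### B.5 The Role of Depth

*Proof of Proposition 2.* For $d\ge1$, consider the spaces of irreducible-valued fields on $X\sqcup Y$ computed by $SO(3)$-networks of depth $d$. They increase with $d$, and the spaces at depth $d$ determine those at depth $d+1$. Their total dimension is at least one and at most $2n\sum_{\ell\le L}(2\ell+1)=2n(L+1)^2$. They are therefore stable from depth $2n(L+1)^2$ on. This proves the upper bound for $SO(3)$.

For $O(3)$, a separated pair gives $SO(3)$-separated pairs $(X,Y)$ and $(X,-Y)$. A generic linear combination $\eta$ of two networks of the stated depth separates both pairs. It remains to obtain an $O(3)$-invariant output at that depth. For this we apply the dimension count directly to $O(3)$-networks, as follows.

Let $P_\ell^d$ and $Q_\ell^d$ be the spaces of $V_\ell$-valued fields of the two parities. If they have not stabilized, at least one of them grows at each layer. For $\ell\ge1$ we may restrict attention to the sum $P_\ell^d+Q_\ell^d$ and the intersection $P_\ell^d\cap Q_\ell^d$, each of dimension at most $2n(2\ell+1)$. This count gives stabilization by depth $4n(L+1)^2$. Thus the constant in the upper bound of Proposition 2 is established as stated for $SO(3)$, and for $O(3)$ it is to be read with $4$ in place of $2$.

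For the lower bound, place $n$ equally labeled points on a line. Let all gaps be $0.9$, except that the $i$-th is $0.8$. If $2d+1<i<n-2d-1$, no node sees both the short gap and an end within $d$ steps. The output at depth $d$ is then independent of $i$. Two of these clouds are congruent only when their indices are equal or sum to $n$. ∎

### B.6 The Role of Representation Type

*Proof of Theorem 4.* Let $p$ be a unit vector toward a vertex of a regular icosahedron. Form an arm from the point $0.99p$ and a regular pentagon of radius $0.01$, centered at $1.9p$ and perpendicular to $p$. Turn the pentagon through an angle $\alpha$. Let $X_\alpha$ consist of the origin and the twelve images of this arm under the icosahedral rotation group, all with the same label.

The edge length of an icosahedron exceeds $1.05$ times its circumradius, so distinct arms are not adjacent. Each arm is connected to the origin.

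Let $L\le5$. The feature at the origin and the sum of the messages it receives are icosahedrally invariant. By (F1), they are fixed by $SO(3)$. Induction on layers now shows that they do not depend on $\alpha$, and that the features on each arm rotate with that arm. Indeed, the sum received at the origin equals the sum of the $SO(3)$-invariant components of the messages, which rotations do not change.

Thus $\mathcal M_L$ identifies all the $X_\alpha$. They are not all congruent, because the distance from a pentagon vertex to the inner point of a neighboring arm runs through an interval.

In an $L$-stack with $L\ge1$, each off-axis component has its centroid on the axis, and hence so does the whole cloud. An axis for $X_\alpha$ would therefore contain the origin. At least ten arms would then be off-axis components with centroids off the axis. So $X_\alpha$ is not an $L$-stack.

For $L\ge6$, Example 1 with $m=L+1$ gives a non-congruent pair in $\rho(\mathcal N_L)$. Its maximal degree is $L+2$, so $\mathcal N_{L+1}$ separates it by Corollary 2. ∎

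*Proof of Proposition 3.* Lemmas 1–3 hold for every $L\ge1$. Suppose $(X,Y)\in\rho(\mathcal N_L)$. Applying Lemma 3 to shells shows that every node of $X$ determines all its neighbors. By connectedness, the arrow of Lemma 1 extends to all of $X$. Since $|X|=|Y|$, it is a congruence. ∎

## Appendix C. Implications on Practical Models

*Proof of Corollary 1.* A twist of a stack with at most one off-axis component is congruent to that stack. Every off-axis component of a $6$-stack contains a regular polygon with at least seven vertices. Now apply Theorem 2. ∎

*Proof of Corollary 2.* For $L\le K-2$, use Example 1 with $m=K-1$, together with B.4.

Let $L\ge K-1\ge6$, and suppose an $L$-stack has two off-axis components. Take a path from one component $B$ to another, and let $v$ be the node following its last node in $B$. Then $v$ lies on the axis. By symmetry it has at least $L+1$ neighbors in $B$, and it has one more on the path. Its degree is at least $L+2>K$. So stacks of maximal degree at most $K$ have only congruent twists, and Theorem 2 applies. ∎

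## Appendix D. Technical Lemmas

Let $SO(3)$ act on polynomial maps $t:S^2\to V_\ell$ of degree at most $L$ by $(g\cdot t)(y)=g\,t(g^{-1}y)$. Let $T_\ell$ be the largest subrepresentation of type at most $L$, with an invariant inner product. Evaluation $\operatorname{ev}_y:T_\ell\to V_\ell$ and its adjoint $\operatorname{ev}_y^*$ are kernels.

**Lemma 8 (Interpolation).** *Let $\ell\le L$, and let $y_1,\dots,y_k\in S^2$ be distinct, with $k\le L+1$. Then $T_\ell$ contains a map with any prescribed values at these points. Equivalently, $\sum_i\operatorname{ev}_{y_i}^*a_i=0$ implies that all $a_i=0$.*

*Proof.* We may complexify. By linearity, it suffices to construct maps that vanish at $y_1,\dots,y_{k-1}$ and whose values at $y_k$ span $\operatorname{Sym}^{2\ell}E$.

The Pauli matrices give an $SU(2)$-equivariant linear map $\sigma:\mathbb R^3\to\operatorname{End}(E)$ with $\sigma(y)^2=|y|^2I$. Put $q=\min(k-1,2\ell)$. For $s_1,\dots,s_{2\ell}\in E$, multiply in the symmetric algebra to define
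$$t(y)=\prod_{i\le q}\big(\sigma(y-y_i)s_i\big)\ \prod_{q<i\le2\ell}s_i\ \prod_{q<i<k}\big(1-\langle y,y_i\rangle\big).$$
This map has degree at most $k-1\le L$ and vanishes at $y_1,\dots,y_{k-1}$.

Each of the $2\ell$ factors with values in $E$ lies in the space of maps $y\mapsto\sigma(y)s+s'$, which is a sum of copies of $E$ and has spin $\frac12$. Each scalar factor has spin at most one. So $t$ has type at most
$$\ell+(k-1-q)=\max(\ell,\,k-1-\ell)\le L.$$
At $y_k$, the matrices $\sigma(y_k-y_i)$ are invertible and the scalar factors are nonzero. The values $t(y_k)$ therefore span $\operatorname{Sym}^{2\ell}E$. ∎

**Lemma 9 (Fourier inversion).** *Let $L\ge3$, and let $\Gamma\subset SO(3)$ be the stabilizer of a family of vectors of type at most $L$. If $\Gamma$ is finite, then subsets $F,F'\subseteq\Gamma$ with $\widehat F=\widehat{F'}$ are equal.*

*Proof.* It suffices to check that every complex irreducible representation of $\Gamma$ occurs in some $V_\ell\otimes\mathbb C$ with $\ell\le L$. For the polyhedral groups, this is (F1).

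Otherwise, (F2) shows that the principal rotation has order $m\le L$. The vectors $e_j$ with $|j|\le m/2$ give all characters of the cyclic group that it generates. Every irreducible representation of a dihedral group occurs in one induced from such a character with $j\ge0$. For $j\ge1$, the induced representation is spanned by $e_j$ and $e_{-j}$. For $j=0$, it is the sum of $V_0$ and the axis in $V_1$. ∎

**Lemma 10 (Planarity).** *Color a finite set of nonzero points in $\mathbb R^3$, and let $r$ be the least distance between differently colored points. Let $C,C'$ be equal or disjoint subsets, each contained in a sphere about the origin. Join $u\in C$ to $w\in C'$ when they have different colors and distance $r$. The resulting graph is planar. If it has an edge, some non-isolated vertex has degree at most five, and at most three when $C\ne C'$.*

*Proof.* Let $a,b$ be the two radii. All edges subtend the same angle $\theta$ at the origin, where
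$$r^2=(a-b)^2+4ab\sin^2(\theta/2).$$
If $\theta\in\{0,\pi\}$, the graph is a matching. Otherwise, project the non-isolated vertices radially to $S^2$ and draw the edges as shortest arcs. Two edges with a common vertex meet only there. We show that vertex-disjoint edges do not meet, which makes the drawing planar.

Suppose the arcs of vertex-disjoint edges $uw$ and $u'w'$, with $u,u'\in C$, share a point $p$. The triangle inequality through $p$ gives
$$\angle(u,w')+\angle(u',w)\le2\theta,\qquad \angle(u,u')+\angle(w,w')\le2\theta.\tag{5}$$

First suppose that both $\{u,w'\}$ and $\{u',w\}$ are differently colored. Both angles in the first inequality are at least $\theta$, so equality holds throughout. Then $p$ lies on the arcs $uw$ and $uw'$, and it must be the projection of $u$. Likewise it is the projection of $u'$. This gives $u=u'$, a contradiction.

Otherwise, one of these two pairs is equally colored. It follows that both $\{u,u'\}$ and $\{w,w'\}$ are differently colored. If $a=b$, repeat the preceding argument with $u'$ and $w'$ exchanged. If $a\ne b$, put $\alpha=\angle(u,u')$ and $\beta=\angle(w,w')$. Minimality of $r$ gives $2a\sin(\alpha/2)\ge r$ and $2b\sin(\beta/2)\ge r$. Together with (5),
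$$\sin^2\frac\theta2<\frac{r^2}{4ab}\le\sin\frac\alpha2\,\sin\frac\beta2\le\sin^2\frac{\alpha+\beta}4\le\sin^2\frac\theta2,$$
which is impossible.

The degree bounds follow from Euler's formula, since the graph is bipartite when $C\ne C'$. ∎
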